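\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\TT}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
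\newcommand{\ra}{\rangle}
\newcommand{\Vl}{V_{\rm lin}}
\newcommand{\Vs}{V_{\rm sam}}

\begin{document}

\title{\bf Closed-loop solvability of stochastic Volterra control problems by past state and control: A rank criterion and a scalar threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}\quad The optimal control of a linear quadratic stochastic Volterra problem is a feedback of the forward state, which is defined through the driving noise. For delay equations it was recently rewritten in terms of past state and control. This paper determines when such a rewriting is possible, for homogeneous equations with square-integrable convolution kernels, one Brownian motion and standard weights. A linear feedback of the past, with limits of causal operators allowed, is optimal for all drift kernels and weights if and only if two ranks of the noise kernel agree. Generically they differ. Then, for any uniformly positive weights and an open dense set of control kernels in the drift, no such feedback is optimal. Nonlinear sampled state feedback still approaches the optimal cost if the noise kernel is of piecewise smooth fractional type, the control enters its leading term, and the free term is continuous. Without the condition on the leading term, there can be a gap. For scalar systems with $C^1$ drift kernels and uniformly positive weights, with control term $bu$, diffusion $cX$ ($bc\ne0$) and noisy memory $q\int_0^tu\,dW$ in the drift, sampled state feedback approaches the optimal cost for every $C^1$ free term if and only if $q/(bc)>-1/2$.

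\section{Introduction}

\subsection{Stochastic Volterra optimal control problems}

Let $T>0$, let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, and let $\FF=\{\cF_t\}$ be its augmented filtration. The state $X\in\R^n$ and the control $u\in\R^m$ are related by
\begin{equation}\label{state}
X(t)=\f(t)+\int_0^t\big[A(t-s)X(s)+B(t-s)u(s)\big]ds+\int_0^t\big[C(t-s)X(s)+D(t-s)u(s)\big]dW(s),
\end{equation}
where the free term $\f\in L^2(0,T;\R^n)$ is deterministic and known to the controller. The cost is
\begin{equation}\label{cost}
J(\f;u)=\E\int_0^T\big[X(t)^\top Q(t)X(t)+u(t)^\top R(t)u(t)\big]dt.
\end{equation}

\textbf{Problem (P).} Minimize \eqref{cost}, subject to \eqref{state}, over the space $L^2_\FF$ of square-integrable $\FF$-progressive controls.

\medskip
The minimum is denoted by $V(\f)$ and the optimal pair by $(X^*,u^*)$. A control in $L^2_\FF$ may use the path of $W$. We ask what can be achieved by a controller who measures the whole state exactly and remembers its own inputs, but does not measure $W$.

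\subsection{Motivations}

{\bf I.} The known solutions of Problem (P) differ in the quantity that they feed back.

$\bullet$ Forward state: Wang--Yong--Zhou \cite{WYZ}, Hamaguchi--Wang \cite{HW1,HW2} and Gong--Wang \cite{GW} obtain causal feedback laws, in the tradition of the deterministic work \cite{PY}. These laws use the right-hand side of \eqref{state} at future times, with both integrals stopped at the present. This quantity contains a stochastic integral, and so does the lifted state of Abi Jaber--Miller--Pham \cite{AMP}.

$\bullet$ Past state and control: Meng--Wang--Zhang \cite{MWZ} embed a delay equation into a Volterra equation, apply \cite{HW2}, and then eliminate the forward state. The last step uses the particular form of their kernels. For uncontrolled equations with a common kernel having a resolvent of the first kind, a related representation is in \cite{ALP}.

As far as we know, no necessary condition for this elimination has been given.

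{\it {\bf (Q1)}: For which kernels is a linear feedback of past state and control optimal?}

\medskip
{\bf II.} A Gaussian Volterra process can carry less information than its driving noise. This is the theory of non-canonical representations of L\'evy and Hida \cite{Hida}; see also Jeulin--Yor \cite{JY}. In the Gaussian case the best estimate of the noise is linear. In \eqref{state} the noise is multiplied by $X$ and $u$, so nonlinear estimates may do better, and the control changes what the state reveals.

{\it {\bf (Q2)}: When linear feedback fails, can nonlinear state feedback reach the value $V$?}

\medskip
{\bf III.} Systems with noisy memory, introduced in \cite{DMOR}, lie just outside the class treated in \cite{MWZ}. Li--Shi \cite{LS} recently added a noisy memory of the control and proved a maximum principle for $\FF$-adapted controls.

{\it {\bf (Q3)}: Can a noisy memory create a gap between state feedback and $\FF$-adapted control?}

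\subsection{Contributions and novelties}

All results concern the time-invariant homogeneous equation \eqref{state}, with $Q\ge0$ and $R$ uniformly positive. The negative results, and the whole of Theorem \ref{threshold}, also assume that $Q$ is uniformly positive.

\begin{itemize}
\item We answer (Q1) for all square-integrable kernels and all $n,m$ (Theorem \ref{rank}). Let $r$ be the dimension of the span of the columns of $(C,D)$. Let $\rho$ be the largest order of a convolution minor of $(C,D)$ whose support contains $0$. Linear feedback in the sense of Definition \ref{deflin} is optimal for all $A,B,Q,R$ exactly when $\rho=r$. If $\rho<r$, then for every $A,Q,R$ it fails to be optimal for an open dense set of $B$. Since $\rho\le n$, while generically $r=n+m$, the conclusion of \cite{MWZ} is exceptional among Volterra systems. Theorem \ref{single} gives a criterion for an individual problem.

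\item Suppose that $(C,D)$ is $t^{\alpha-1}$ times a piecewise $C^1$ function, with $1/2<\alpha\le1$, that the leading coefficient of $D$ is nonzero, and that $\f$ is continuous. Then every control is a limit of outcomes of sampled state feedback (Theorem \ref{dither}). So the answer to (Q2) is yes in this class, as a statement about the infimum of the cost.

\item We settle (Q3) for scalar systems with $C^1$ drift kernels and free terms, $b=B(0)\ne0$, $C\equiv c\ne0$ and $D(t)=qt$ (Theorem \ref{threshold}). For every $q\ne0$, linear feedback stays a positive distance above $V$ for generic $\f$. Sampled nonlinear feedback closes the gap for all $\f$ if and only if $q/(bc)>-1/2$. This threshold does not depend on $T,A,Q,R$.
\end{itemize}

Section 2 recalls the results that we use and defines the strategies. Section 3 states the general theorems, Section 4 treats three classes of systems, and Section 5 lists what remains open. The proofs are in the Appendix.

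\section{Preliminary}

Put $F=(A,B)$, $G=(C,D)$ and $Z=(X^\top,u^\top)^\top$. Kernels vanish at negative arguments, $*$ denotes convolution on $(0,T)$, and $G_s=G(\cdot-s)\in L^2(0,T)$. The same notation is used for other kernels. For matrix functions, $\la\Psi_1,\Psi_2\ra=\int_0^T\Psi_1^\top\Psi_2\,dt$. A \emph{causal operator} is a bounded linear operator between spaces $L^2(0,T;\R^j)$ that preserves, for every $t$, the property of vanishing on $(0,t)$. It acts on processes path by path. We use two assumptions.

\medskip
{\bf (A1)} $A,B,C,D$ are square integrable on $(0,T)$. The weights are deterministic, symmetric, measurable and bounded, with $Q\ge0$ and $R\ge\lambda I$ for some $\lambda>0$.

{\bf (A2)} $Q\ge\lambda I$.
\medskip

Under (A1), equation \eqref{state} has a unique solution in $L^2_\FF$, depending continuously on $(\f,u)$ \cite{HW1}. Uniform convexity gives
\begin{equation}\label{convex}
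J(\f;u)-V(\f)\ge\lambda\,\E\int_0^T|u-u^*|^2dt.
\end{equation}
Define the continuous $L^2(0,T;\R^n)$-valued process
$$\Theta_t=\f+\int_0^tF_sZ(s)ds+\int_0^tG_sZ(s)dW(s).$$
Its restriction to $(t,T)$ is the forward state.

\begin{proposition}[{\cite[Theorem 2.4, Section 5 and Corollary 6.7]{HW2}}]\label{HW}
Let {\rm (A1)} hold. There are uniformly bounded self-adjoint operators $\cP^t$ on $L^2(t,T;\R^n)$ such that $\la\cP^t\psi,\psi\ra$ is the optimal cost of the problem posed on $(t,T)$ with free term $\psi$. There are bounded matrix functions $\Xi$ and $\cR\ge\lambda I$ such that, for every $\f$, the system formed by \eqref{state} and
\begin{equation}\label{law}
u(t)=\Xi(t)X(t)-\cR(t)^{-1}p(t),\qquad p(t)=\la\Pi_t,\Theta_t\ra,\qquad \Pi_t=\cP^tB_t,
\end{equation}
has a unique solution, and this solution is the optimal pair.
\end{proposition}

We extend $\cP^t$ by zero on $L^2(0,t)$. Its kernel representation \cite[Definition 3.3, Remark 3.4, Lemma 3.5]{HW2} shows that $t\mapsto\cP^t$ is strongly continuous. Hence $t\mapsto\Pi_t$ is continuous in $L^2$. Under (A2), $\cP^t$ is injective on $L^2(t,T)$, because zero cost forces $Z=0$ and then $\psi=0$.

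A function $g\in L^1(0,T)$ is called \emph{immediate} if there is no interval $(0,\e)$ on which it vanishes a.e. We use Titchmarsh's convolution theorem \cite{Ti} in this form: if $g$ is immediate, $f\in L^1$ and $g*f=0$ on $(0,t)$, then $f=0$ on $(0,t)$.

\medskip
We now define the strategies. From past state and control one can compute the residual
\begin{equation}\label{Y}
Y=X-\f-F*Z=\int_0^TG_sZ(s)dW(s).
\end{equation}
Passing to the residual is a familiar step in separation theory; see \cite{GL}. Let $\KK$ be the space of continuous maps $s\mapsto h_s$ from $[0,T]$ to $L^2(0,T;\R^{m\times(n+m)})$ such that $h_s=0$ on $(0,s)$, with the supremum norm. For $h\in\KK$, put
\begin{equation}\label{iso}
\cI_hZ=\int_0^Th_sZ(s)dW(s),\qquad\text{so that}\qquad \E\|\cI_hZ\|^2=\E\int_0^T\|h_sZ(s)\|^2ds.
\end{equation}
Let $\KK_G$ be the closure in $\KK$ of the maps $s\mapsto\cH G_s$ with $\cH$ causal. If $\cH_jG_\cdot\to h$, then $\cH_jY\to\cI_hZ$ in $L^2_\FF$ along \emph{every} state-control pair. So for $h\in\KK_G$, the process $\cI_hZ$ is a linear functional of the past of $Y$. The closure allows unbounded operations such as deconvolution.

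\begin{definition}\label{deflin}
A \emph{linear strategy} consists of a causal operator $\cK$, a square-integrable kernel $K$ and an element $h\in\KK_G$. For a deterministic $v\in L^2(0,T;\R^m)$, its closed-loop system is \eqref{state} together with
\begin{equation}\label{lin}
u(t)=(\cK X)(t)+\int_0^tK(t,s)u(s)ds+(\cI_hZ)(t)+v(t).
\end{equation}
Problem {\rm (P)} is \emph{linearly closed-loop solvable} if there is one linear strategy such that, for each $\f$ and a suitable $v$, the optimal pair is the unique solution of this system. We write $\Vl(\f)$ for the infimum of the cost over all solutions, for all linear strategies and all $v$.
\end{definition}

The choice $h=0$ and $(\cK X)(t)=K_1(t)X(t)+\int_0^tK_2(t,s)X(s)ds+K_3(t)X(t-\delta)$, with $K_1,K_3$ bounded and $K_2$ square integrable, gives the form of feedback used in \cite{MWZ}.

\begin{definition}
A \emph{sampled strategy} consists of a partition $0=t_0<\dots<t_N=T$ and bounded Borel maps $\Phi_i:L^2(0,t_i;\R^n)\to\R^m$, which may depend on $\f$. Its outcome is the control defined by $u=\Phi_i(X|_{(0,t_i)})$ on $(t_i,t_{i+1}]$. We write $\Vs(\f)$ for the infimum of the cost over all such outcomes.
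\end{definition}

A sampled strategy sees the entire past of the state, and only its output is held constant. Its closed-loop system has a unique strong solution, obtained one cell at a time. Sampling also excludes circular laws, such as one that reads the current control off the quadratic variation of $X$.

\section{The closed-loop solvability of Problem (P)}

\subsection{Problem transformation}

Inserting the definition of $\Theta_t$ into \eqref{law} gives
\begin{equation}\label{law2}
u(t)=\Xi(t)X(t)-\cR(t)^{-1}\Big\la\Pi_t,\f+\int_0^tF_sZ(s)ds\Big\ra+(\cI_\gamma Z)(t),
\end{equation}
where $\gamma_s(t)=-\cR(t)^{-1}\la\Pi_t,G_s\ra{\bf 1}_{\{s<t\}}$. Translation is continuous in $L^2$, so $\gamma\in\KK$. Only the last term of \eqref{law2} involves $W$, and the question is whether $\gamma\in\KK_G$. The next lemma reduces this to a deterministic test.

\begin{lemma}\label{dual}
An element $h\in\KK$ belongs to $\KK_G$ if and only if, for all $t\in(0,T)$ and $f\in L^2(0,T;\R^{n+m})$,
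\begin{equation}\label{star}
G*f=0\ \text{ on }(0,t)\quad\Longrightarrow\quad\int_0^Th_sf(s)ds=0\ \text{ on }(0,t).
\end{equation}
In that case the approximating operators can be chosen of the form $\cH y=\sum_i{\bf 1}_{(t_i,t_{i+1})}\int_0^{t_i}\psi_i^\top y\,ds$, with $\psi_i\in L^2$.
\end{lemma}

Accordingly, we define the space of \emph{hidden forward states} at time $t$ by
$$\cN_t=\Big\{\theta=\int_0^tG_sf(s)ds\ :\ f\in L^2(0,t;\R^{n+m}),\ \ \theta=0\text{ on }(0,t)\Big\}.$$
Its elements are the future effects of inputs that have left no trace up to time $t$. The input $f$ has $n+m$ components although $W$ has one. A linear strategy cannot use the fact that all components of $Z\,dW$ come from the same noise.

\subsection{The linear closed-loop solvability}

\begin{theorem}\label{single}
Let {\rm (A1)} hold.

{\rm (i)} If $\la\Pi_t,\theta\ra=0$ for all $t\in(0,T)$ and $\theta\in\cN_t$, then Problem {\rm (P)} is linearly closed-loop solvable.

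{\rm (ii)} Let {\rm (A2)} hold and let Problem {\rm (P)} be linearly closed-loop solvable. If the columns of $B$ are linearly independent in $L^2(0,T-t;\R^n)$, then $\la\Pi_t,\theta\ra=0$ for all $\theta\in\cN_t$.
\end{theorem}

A \emph{minor} of a matrix kernel will mean the determinant of a square submatrix, computed with convolution as the product. Let $\rho(G)$ be the largest order of an immediate minor of $G$, with $\rho(G)=0$ if there is none. Let $r(G)$ be the dimension of the span of the columns of $G$ in $L^2(0,T;\R^n)$. One has $\rho(G)\le\min\{n,r(G)\}$. The main result of this section is the following.

\begin{theorem}\label{rank}
For a square-integrable noise kernel $G=(C,D)$, the following are equivalent.

{\rm (i)} $\rho(G)=r(G)$.

{\rm (ii)} Either $G=0$, or $G(t)=\Upsilon(t)G_0$ with a constant matrix $G_0$ and a square-integrable $n\times l$ kernel $\Upsilon$ such that $\rho(\Upsilon)=l$.

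{\rm (iii)} $\cN_t=\{0\}$ for all $t\in(0,T)$.

{\rm (iv)} Problem {\rm (P)} is linearly closed-loop solvable for all $A,B,Q,R$ satisfying {\rm (A1)}.

\noindent If they fail, then for all $A,Q,R$ satisfying {\rm (A1)--(A2)} there is an open dense set of $B\in L^2(0,T;\R^{n\times m})$ for which Problem {\rm (P)} is not linearly closed-loop solvable.
\end{theorem}

\begin{remark}\rm
The conditions fail whenever $r(G)>n$, and hence for an open dense set of $G$. Condition (iii) is a matrix form of the canonical property of L\'evy and Hida \cite{Hida}, and its connection with Titchmarsh's theorem is classical for scalar kernels. The last assertion of Theorem \ref{rank} says that no linear strategy attains the optimum for all $\f$. It does not assert that $\Vl>V$. That stronger property is proved for the systems of Subsection 4.3.
\end{remark}

\subsection{Nonlinear state feedback}

A nonlinear controller can divide by the diffusion coefficient, provided that this coefficient stays away from zero. If the control enters it, an arbitrarily small change of the control is enough for this.

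\begin{theorem}\label{dither}
Let {\rm (A1)} hold and let $\f$ be continuous. Suppose that $G(t)=t^{\alpha-1}(\widetilde C(t),\widetilde D(t))$, where $1/2<\alpha\le1$, the functions $\widetilde C,\widetilde D$ are piecewise $C^1$ on $[0,T]$ with finitely many jumps allowed, and $\widetilde D(0+)\ne0$. Then the outcomes of sampled strategies are dense in $L^2_\FF$. In particular, $\Vs(\f)=V(\f)$.
\end{theorem}

\section{Important cases}

\subsection{Case I: Stochastic control systems with delays}

Take the delay equation of \cite{MWZ} with constant coefficients, memory kernels of convolution type and no inhomogeneous terms. Its Volterra form has the noise kernel
$$G(t)=\Upsilon(t)\,(C_1,C_2,C_3,D_1),$$
where $\Upsilon$ is a $3l\times l$ kernel whose top block is the identity. That block has the immediate determinant $t^{l-1}/(l-1)!$. Thus condition (ii) of Theorem \ref{rank} holds, in agreement with \cite{MWZ}, where explicit gains are also computed and time-varying coefficients are allowed. Theorem \ref{rank} shows that a factorization of this kind is necessary if the elimination is to work for all drifts and weights.

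\subsection{Case II: Scalar systems and fractional kernels}

For $n=1$ the only minors are the entries of $G$, and Theorem \ref{rank} takes a simple form.

\begin{corollary}
Let $n=m=1$ and $G\ne0$. Problem {\rm (P)} is linearly closed-loop solvable for all $A,B,Q,R$ satisfying {\rm (A1)} if and only if $C$ and $D$ are constant multiples of one immediate kernel.
\end{corollary}

For $C(t)=t^{\alpha-1}$ and $D(t)=t^{\alpha'-1}$ with $\alpha,\alpha'>1/2$, the condition is $\alpha=\alpha'$. For $C(t)=t^{\alpha-1}$ and $D(t)=t^{\alpha-1}e^{-t}$ with $1/2<\alpha\le1$, it fails, while Theorem \ref{dither} applies.

\subsection{Case III: Stochastic control systems with noisy memory}

Let $n=m=1$ and
\begin{equation}\label{model}
A,B\in C^1[0,T],\qquad b=B(0)\ne0,\qquad C\equiv c\ne0,\qquad D(t)=qt.
\end{equation}
For $\f\in C^1[0,T]$, equation \eqref{state} becomes
\begin{equation}\label{memory}
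\left\{\begin{aligned}
&dX=(M+bu)dt+cX\,dW,\qquad X(0)=\f(0),\\
&M=\f'+A(0)X+A'*X+B'*u+\mu,\qquad \mu(t)=q\int_0^tu\,dW.
\end{aligned}\right.
\end{equation}
For $q=0$ this is an integro-differential system as in \cite{MWZ}. The term $\mu$ is a noisy memory of the control as in \cite{LS}. Since $D(0)=0$, Theorem \ref{dither} does not apply.

\begin{theorem}\label{threshold}
Let {\rm (A1)--(A2)} and \eqref{model} hold.

{\rm (i)} If $q=0$, then Problem {\rm (P)} is linearly closed-loop solvable.

{\rm (ii)} If $q\ne0$, then $\Vl(\f)>V(\f)$ on a dense open subset of $C^1[0,T]$.

{\rm (iii)} If $q/(bc)>-1/2$, then $\Vs(\f)=V(\f)$ for all $\f\in C^1[0,T]$.

{\rm (iv)} If $q/(bc)\le-1/2$, then $\Vs(\f)>V(\f)$ on a nonempty open subset of $C^1[0,T]$.
\end{theorem}

\begin{remark}\rm
Here is the idea behind the threshold. Put $\kappa=-q/(bc)$. After a transversal zero $\tau$ of $X$, an error in the reconstruction of $\mu$ grows like $(t-\tau)^{\kappa bu/(M+bu)}$. The memory itself moves like $(t-\tau)^{1/2}$, so it can be recovered when the exponent is below $1/2$. The same critical exponent occurs for the Gaussian equations with a singularity at time zero in \cite{JY}. In our problem the singular times are random, and the controller influences both these times and the exponent. Crossing zero quickly brings the exponent close to $\kappa$ at negligible cost. For $\kappa>0$, however, a crossing against the drift $M$ always has exponent larger than $\kappa$.
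\end{remark}

\section{Concluding remarks}

For the convolution systems studied here, the optimal causal feedback is a linear feedback of past state and control for all drifts and weights exactly when $\rho(G)=r(G)$. Outside this case, the information available to the controller is part of the problem, even when the state is measured exactly. By Theorem \ref{threshold}, nonlinear feedback can beat all linear strategies by a positive margin, and the value given by the Riccati theory can be out of reach of both classes of strategies.

We have not treated time-varying kernels or several Brownian motions. We do not claim that the infimum in Theorem \ref{dither} or Theorem \ref{threshold}(iii) is attained. A criterion for $\Vs=V$ that covers all kernels remains open.

\begin{thebibliography}{99}\small
\bibitem{ALP} E. Abi Jaber, M. Larsson and S. Pulido, Affine Volterra processes, \emph{Ann. Appl. Probab.} 29 (2019), 3155--3200.
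\bibitem{AMP} E. Abi Jaber, E. Miller and H. Pham, Linear-quadratic control for a class of stochastic Volterra equations: solvability and approximation, \emph{Ann. Appl. Probab.} 31 (2021), 2244--2274.
\bibitem{BZ} B. Z. Bobrovsky and M. Zakai, A lower bound on the estimation error for certain diffusion processes, \emph{IEEE Trans. Inform. Theory} 22 (1976), 45--52.
\bibitem{DMOR} K. Dahl, S.-E. A. Mohammed, B. {\O}ksendal and E. E. R{\o}se, Optimal control of systems with noisy memory and BSDEs with Malliavin derivatives, \emph{J. Funct. Anal.} 271 (2016), 289--329.
\bibitem{GL} T. T. Georgiou and A. Lindquist, The separation principle in stochastic control, redux, \emph{IEEE Trans. Automat. Control} 58 (2013), 2481--2494.
\bibitem{GW} J. Gong and T. Wang, Causal feedback strategies for controlled stochastic Volterra systems: a unified treatment, arXiv:2406.11009.
\bibitem{HW1} Y. Hamaguchi and T. Wang, Linear-quadratic stochastic Volterra controls I: Causal feedback strategies, \emph{Stochastic Process. Appl.} (2024), arXiv:2204.08333.
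\bibitem{HW2} Y. Hamaguchi and T. Wang, Linear-quadratic stochastic Volterra controls II: Optimal strategies and Riccati--Volterra equations, \emph{ESAIM Control Optim. Calc. Var.} (2024), arXiv:2204.10239.
\bibitem{Hida} T. Hida, Canonical representations of Gaussian processes and their applications, \emph{Mem. Coll. Sci. Univ. Kyoto Ser. A Math.} 33 (1960), 109--155.
\bibitem{JY} T. Jeulin and M. Yor, Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires, \emph{S\'eminaire de Probabilit\'es XXIV}, Lecture Notes in Math. 1426 (1990), 227--265.
\bibitem{LS} X. Li and J. Shi, The optimal control problem of stochastic differential system with extended mixed delays and applications, arXiv:2601.10990.
\bibitem{MWZ} W. Meng, T. Wang and J.-F. Zhang, Closed-loop solvability of delayed control problems: A stochastic Volterra system approach, arXiv:2510.02674.
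\bibitem{PY} A. J. Pritchard and Y. You, Causal feedback optimal control for Volterra integral equations, \emph{SIAM J. Control Optim.} 34 (1996), 1874--1890.
\bibitem{Ti} E. C. Titchmarsh, The zeros of certain integral functions, \emph{Proc. London Math. Soc.} (2) 25 (1926), 283--302.
\bibitem{WYZ} H. Wang, J. Yong and C. Zhou, Linear-quadratic optimal controls for stochastic Volterra integral equations: causal state feedback and path-dependent Riccati equations, \emph{SIAM J. Control Optim.} 61 (2023), 2595--2629.
\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{A.\arabic{theorem}}

\noindent{\bf The proof of Lemma \ref{dual}:}
\begin{proof}
If $h_s=\cH G_s$, then $\int h_sf(s)ds=\cH(G*f)$, and \eqref{star} follows from causality. Property \eqref{star} is preserved under limits in $\KK$.

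Conversely, assume \eqref{star}. It extends to finite vector measures $f$ on $[0,T]$. Indeed, if $G*f=0$ on $(0,t)$, then the same holds for the bounded function $f_\eta=f*\eta^{-1}{\bf 1}_{(0,\eta)}$. Moreover, $\int_0^Th_sf_\eta(s)ds\to\int h_sf(ds)$ as $\eta\to0$, because $h$ is continuous and $h_T=0$.

We may treat each row of $h$ separately. Let $t_i=iT/N$. Let $S_N$ replace a function on $(t_i,t_{i+1})$ by its mean over $(t_{i-1},t_i)$, and by zero on the first cell. These contractions converge strongly to the identity. The set $\{h_s\}$ is compact, so $S_Nh_s\to h_s$ uniformly in $s$.

Write $S_Nh_s=\sum_i{\bf 1}_{(t_i,t_{i+1})}a_i(s)$, with continuous row vectors $a_i$. Consider the space of continuous functions
$$s\longmapsto\int_0^{t_i}\psi(\tau)^\top G_s(\tau)d\tau,\qquad \psi\in L^2(0,t_i;\R^n).$$
A measure $f$ that annihilates this space satisfies $G*f=0$ on $(0,t_i)$. By \eqref{star} it annihilates $a_i$. The Hahn--Banach and Riesz theorems now show that $a_i$ is a uniform limit of functions in the space. This gives approximating operators of the stated form.
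\end{proof}

\noindent{\bf The proof of Theorem \ref{single}:}
\begin{proof}
Step 1: Sufficiency. Suppose that $G*f=0$ on $(0,t)$, and put $\theta_\tau=\int_0^\tau G_sf(s)ds$. For $\tau\le t$ we have $\theta_\tau\in\cN_\tau$, and for a.e. such $\tau$,
\begin{equation}\label{gam}
\Big(\int_0^T\gamma_sf(s)ds\Big)(\tau)=-\cR(\tau)^{-1}\la\Pi_\tau,\theta_\tau\ra.
\end{equation}
Under the hypothesis of (i) this vanishes, so $\gamma\in\KK_G$ by Lemma \ref{dual}. Then \eqref{law2} has the form \eqref{lin}, and Proposition \ref{HW} proves (i).

\smallskip
Step 2: A property of linear strategies. Let $Z$ solve \eqref{state} and \eqref{lin}. Then
$$Z-\mathcal VZ=\big(\f+Y,\ \cK(\f+Y)+\cI_hZ+v\big),\qquad \mathcal VZ=\Big(F*Z,\ \cK(F*Z)+\int_0^\cdot K(\cdot,s)u(s)ds\Big).$$
The operator $\mathcal V$ is causal and Hilbert--Schmidt. It therefore has a square-integrable Volterra kernel, and $I-\mathcal V$ has a causal inverse. The space $\KK_G$ is stable under causal operators. Hence, for every causal operator $\cL$ with values in $L^2(0,T;\R^m)$,
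\begin{equation}\label{repr}
\cL Z-\E\cL Z=\cI_{\tilde h}Z\quad\text{for some }\tilde h\in\KK_G,
\end{equation}
and $\tilde h$ does not depend on $\f$ or $v$.

Now assume the hypotheses of (ii), and let $Z^\f$ be the optimal pair for $\f$. By \eqref{law2}, the centered process $\cI_\gamma Z^\f$ equals $\cL Z^\f-\E\cL Z^\f$ for a fixed causal $\cL$. So \eqref{repr} and \eqref{iso} give $\tilde h\in\KK_G$ such that, for every $\f$,
\begin{equation}\label{null}
(\gamma_s-\tilde h_s)\,\E Z^\f(s)=0\quad\text{for a.e. }s.
\end{equation}

Step 3: We show that $\f\mapsto\E p^\f(s)$ maps onto $\R^m$ whenever (A2) holds and the columns of $B_s$ are independent. Let $\psi\in L^2$ vanish on $(0,s)$. The backward Volterra equation
$$\bar u(\tau)=-\cR(\tau)^{-1}\Big\la\Pi_\tau,\ \psi-\int_\tau^sB_\sigma\bar u(\sigma)d\sigma\Big\ra,\qquad 0<\tau<s,$$
has a bounded kernel and is therefore solvable. Put $\f=\psi-\int_0^sB_\sigma\bar u(\sigma)d\sigma$. Taking expectations in \eqref{state} and \eqref{law2} gives a uniquely solvable deterministic Volterra system for $\E Z^\f$, and $(0,\bar u)$ solves it on $(0,s)$. Thus $\E\Theta_s=\psi$ and $\E p^\f(s)=\la\Pi_s,\psi\ra$. The columns of $\Pi_s=\cP^sB_s$ are independent because $\cP^s$ is injective. The claim follows.

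\smallskip
Step 4: Necessity. Fix $a\in L^2(0,T;\R^m)$, and split the bounded row vector $\la a,\gamma_s-\tilde h_s\ra$ as $(\ell_1(s),\ell_2(s))$. By \eqref{null} and \eqref{law},
$$(\ell_1+\ell_2\Xi)\,\E X^\f=\ell_2\cR^{-1}\E p^\f.$$
The maps $\f\mapsto\E X^\f-\f$ and $\f\mapsto\E p^\f$ are bounded from $L^2$ to $L^\infty$, hence Hilbert--Schmidt on $L^2$. So multiplication by $\ell_1+\ell_2\Xi$ is a compact operator, which forces $\ell_1+\ell_2\Xi=0$ a.e. Letting $\f$ run through a countable dense set and using Step 3, we get $\ell_2=0$, and then $\ell_1=0$, a.e. on $(0,t)$.

Therefore $\gamma_s=\tilde h_s$ for $s\le t$. The implication \eqref{star} at time $t$ involves only these values of $s$, so it holds for $\gamma$. By \eqref{gam}, $\la\Pi_\tau,\theta_\tau\ra=0$ for a.e. $\tau<t$ whenever $G*f=0$ on $(0,t)$. By continuity this holds at $\tau=t$, which is (ii).
\end{proof}

\noindent{\bf The proof of Theorem \ref{rank}:}
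\begin{proof}
If $G=0$, all four statements hold, the last by Theorem \ref{single}(i). Let $G\ne0$ and $r=r(G)$. Choose $r$ independent columns of $G$ and collect them in a kernel $\Upsilon^0$. Then $G=\Upsilon^0G^0$ with a constant matrix $G^0$. The minors of $G$ are linear combinations of the minors of $\Upsilon^0$ of the same order, which are themselves minors of $G$. Hence $\rho(G)=\rho(\Upsilon^0)\le r$, and (i) implies (ii).

Assume (ii), and let $G*f=0$ on $(0,t)$. Let $\Delta$ be an immediate minor of $\Upsilon$ of order $l$. Cramer's rule gives $\Delta*(G_0f)=0$ on $(0,t)$, so $G_0f=0$ on $(0,t)$ by Titchmarsh's theorem. This proves (iii). By Theorem \ref{single}(i), (iii) implies (iv).

It remains to prove the last assertion when $\rho=\rho(G)<r$. This also shows that (iv) implies (i). All minors of $\Upsilon^0$ of order $\rho+1$, if there are any, vanish on some interval $(0,\e)$. We construct $f\in L^2(0,T;\R^r)$ with an immediate component and with $\Upsilon^0*f=0$ on $(0,\e)$.

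If $\rho=0$, any nonzero constant vector will do. Otherwise take a $\rho\times\rho$ submatrix of $\Upsilon^0$ with immediate determinant, and extend it by one more column. Let the corresponding $\rho+1$ components of $f$ be the maximal minors of this $\rho\times(\rho+1)$ matrix, with alternating signs, and let the other components be zero. By Laplace expansion, each component of $\Upsilon^0*f$ is, up to sign, a minor of order $\rho+1$ or a determinant with a repeated row. So $f$ has the required properties.

For $t<\e$, the function $\theta_t=\int_0^t\Upsilon^0_sf(s)ds$ lies in $\cN_t$. Suppose that it were zero for all $t<\e$. Then $\Upsilon^0_sf(s)=0$ for a.e. $s<\e$. The columns of $\Upsilon^0_s$ are independent for small $s$, by continuity of their Gram determinant. Hence $f$ would vanish near $0$, a contradiction. We can therefore fix $t\in(0,T)$ and $0\ne\theta\in\cN_t$.

Fix $A,Q,R$. The state of the problem on $(t,T)$ is a bounded linear function of the free term and the control, and this operator is affine in $B\in L^2$. The cost is thus a quadratic form with coefficients polynomial in $B$, and its control block is at least $\lambda I$. Its Schur complement $\cP^t$ is consequently real analytic in $B$, and so is
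$$B\longmapsto\la\Pi_t,\theta\ra=\la B_t,\cP^t\theta\ra.$$
The derivative of this map at $B=0$ is $B\mapsto\la B_t,\cP^t|_{B=0}\,\theta\ra$. It is not zero, since $\cP^t|_{B=0}$ is injective. So the map is nonzero on an open dense set. The kernels $B$ whose columns are independent on $(0,T-t)$ also form an open dense set. On the intersection, Theorem \ref{single}(ii) excludes linear closed-loop solvability.
\end{proof}

The positive results on sampled strategies rest on the next lemma. A control is \emph{simple} if it is bounded and equals an $\cF_{t_i}$-measurable random variable on each cell $(t_i,t_{i+1}]$ of a deterministic partition. It \emph{reveals the noise on an event $E$} if, for each $i$, there is a Borel map $\mathcal D_i$ with $\mathcal D_i(Z|_{(0,t_i)})=W|_{[0,t_i]}$ a.s. on $E$.

\begin{lemma}\label{reveal}
Let $u_j\to u$ in $L^2_\FF$, where $u_j$ is simple and reveals the noise on $E_j$, and $\PP(E_j)\to1$. Then $u$ is an $L^2_\FF$-limit of outcomes of sampled strategies.
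\end{lemma}
\begin{proof}
On its $i$-th cell, $u_j=U_i(W|_{[0,t_i]})$ with $U_i$ bounded and Borel. Use the law $U_i\circ\mathcal D_i$ on that cell. Earlier controls can be recomputed from the state, so this is a sampled strategy. Let $\hat u_j$ be its outcome.

The states of $\hat u_j$ and $u_j$ agree up to the first grid time at which the two controls are given different values, since this is a stopping time. By the defining property of $\mathcal D_i$, a.s. on $E_j$ there is no such time. Hence $\|\hat u_j-u\|\to0$ in probability, where $\|\cdot\|$ is the norm of $L^2(0,T)$.

Now modify the strategy so that it outputs zero from the first cell on which $\int|\hat u_j|^2dt$ would exceed a constant $L$. The new outcomes $\check u_j$ satisfy
$$\limsup_j\E\|\check u_j-u\|^2\le4\,\E\big[\|u\|^2{\bf 1}_{\{\|u\|^2\ge L\}}\big].$$
The right-hand side tends to zero as $L\to\infty$.
\end{proof}

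\noindent{\bf The proof of Theorem \ref{dither}:}
\begin{proof}
Let $\widetilde G=(\widetilde C,\widetilde D)$ be $C^1$ on $[0,\delta]$. Let $k(t)=t^{-\alpha}/\Gamma(1-\alpha)$ if $\alpha<1$, and let $k$ be the unit mass at $0$ if $\alpha=1$. Put $H=k*G$. For $\alpha<1$,
$$H(t)=\frac1{\Gamma(1-\alpha)}\int_0^1(1-x)^{-\alpha}x^{\alpha-1}\widetilde G(tx)dx.$$
In both cases $H\in C^1[0,\delta]$ and $H(0)=\Gamma(\alpha)\widetilde G(0)$. Choose $e\in\R^m$ with $|\Gamma(\alpha)\widetilde D(0)e|=1$.

For controls bounded by a fixed constant, the states are continuous and their laws on $C[0,T]$ are tight. Indeed, the Burkholder--Davis--Gundy and Gronwall inequalities bound all moments of $X(t)$ uniformly, as in \cite[Section 3]{ALP}. Since $\|G_s-G_0\|^2=O(s^{2\alpha-1})$, Kolmogorov's criterion applies to $Y$. The increments of $F*Z$ over time $s$ are at most $\|F_s-F_0\|\,\|Z\|$.

Let $\bar u$ be a simple control and let $\eta>0$. Refine its partition to a mesh below $\delta$. Define $u$ cell by cell as $\bar u$ or $\bar u+4\eta e$, choosing so that $g=H(0)Z$ satisfies $|g(t_i+)|\ge2\eta$. At least one of the two choices does this. Put
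$$E_i=\{|g|\ge\eta\text{ on }(0,t_i]\}.$$
By tightness, $\PP(E_N)\to1$ as the mesh tends to zero.

Let $\cG_i$ be generated by $Z|_{(0,t_i)}$ and the null sets, so that $E_i\in\cG_i$. We show by induction that ${\bf 1}_{E_i}W|_{[0,t_i]}$ is $\cG_i$-measurable. If this holds for $i$, then ${\bf 1}_{E_i}\int_0^{t_i}G_sZ(s)dW(s)$ is $\cG_i$-measurable too. Subtract this integral from $Y$ and convolve with $k$. By the stochastic Fubini theorem, the result on $[t_i,t_{i+1}]$ is
$$S(t)=\int_{t_i}^tg\,dW+\int_{t_i}^t\nu\,ds,\qquad \nu(t)=\int_{t_i}^tH'(t-s)Z(s)dW(s).$$
So ${\bf 1}_{E_i}S$ is $\cG_{i+1}$-measurable. Put $g^+=g^\top/\max\{|g|,\eta\}^2$. On $E_{i+1}$ we have $dW=g^+(dS-\nu\,dt)$, and hence
$$\nu(t)+\int_{t_i}^tH'(t-s)Z(s)g^+(s)\nu(s)ds=\int_{t_i}^tH'(t-s)Z(s)g^+(s)dS(s).$$
On $E_{i+1}$ the right-hand side is $\cG_{i+1}$-measurable, being a limit in probability of Riemann sums. This Volterra equation determines $\nu$ path by path, and then $W$ is determined. The induction is complete.

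Thus $u$ reveals the noise on $E_N$. Since $|u-\bar u|\le4\eta|e|$ and simple controls are dense, Lemma \ref{reveal} finishes the proof.
\end{proof}

\noindent{\bf The proof of Theorem \ref{threshold}:}
\begin{proof}
Part (i) follows from Theorem \ref{rank}. Put
$$\kappa=-\frac q{bc},\qquad \cE(t)=\exp\big(cW(t)-c^2t/2\big),\qquad \widehat X=X/\cE.$$
By It\^o's formula, $\widehat X$ is absolutely continuous and
\begin{equation}\label{hat}
\widehat X'=\cE^{-1}(M+bu).
\end{equation}
The map $(\f,u)\mapsto(X,M,\mu)$ is continuous from $C^1\times L^2_\FF$ to $L^2(\Omega;C[0,T])^3$. We prove (iii) in Steps 1--2, (ii) in Steps 3--4, and (iv) in Steps 5--7.

\medskip
Step 1: Fast crossings reveal the noise. Let $\max\{\kappa,0\}<\kappa_1<1/2$. Given $L>0$, choose $U\ge2L$ such that
$$\frac{\kappa bu}{M+bu}<\kappa_1\quad\text{whenever }|M|\le L\text{ and }|bu|\ge U.$$
We claim that a simple control reveals the noise on the event
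\begin{equation}\label{good}
\sup|M|\le L,\quad\text{and }|bu|\ge U\text{ on each cell whose closure contains a zero of }X.
\end{equation}
The process $o=M-\mu+bu$ is a known functional of the past of $Z$. On a part of a cell where $X\ne0$, It\^o's formula gives
\begin{equation}\label{decode}
c\,dW=d\log|X|+\Big(\frac{c^2}2-\frac{o+\mu}X\Big)dt,\qquad d\mu=qu\,dW.
\end{equation}
As $u$ is constant on the cell, this is a pathwise linear equation for $\mu$. The difference $\epsilon$ of two solutions satisfies $\epsilon'=\kappa bu\,\epsilon/X$.

Suppose that $\mu$ and $W$ are known up to the left end of a cell. By \eqref{decode} and continuity, they are known up to the first zero $\tau$ of $X$ in the closed cell, or up to its right end if there is none. Suppose that $\tau$ exists and is not the right end. By \eqref{good} and \eqref{hat}, $\widehat X$ is strictly monotone on the cell, so $\tau$ is the only zero. Moreover, $\kappa bu/X(s)\le\kappa_1/(s-\tau)$ for $s>\tau$ close to $\tau$.

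Start the equation for $\mu$ at time $\tau+\eta$ with the value $\mu(\tau)$. At any fixed later time in the cell, the error is
$$O\big(|\mu(\tau+\eta)-\mu(\tau)|\,\eta^{-\kappa_1}\big).$$
This tends to zero with $\eta$, because $\mu$ is a.s. H\"older continuous of every order below $1/2$. So $\mu$, and then $W$, are recovered on the rest of the cell. All these operations are Borel in the past of $Z$, which proves the claim.

\medskip
Step 2: Proof of (iii). The map $u\mapsto v=M+bu$ is an affine homeomorphism of $L^2_\FF$. Indeed, $v$ determines $X$ by \eqref{hat}, and then $u$ by a linear stochastic Volterra equation.

Adding a constant $a$ to $v$ adds $a\cE\int_0^\cdot\cE^{-1}ds$ to $X$. The zero sets in $(0,T]\times\Omega$ for different $a$ are disjoint, so all but countably many are null. It is therefore enough to approximate a control $u$ for which $v$ is bounded and $X\ne0$ a.e.

Given $\e>0$, choose $L$ with $\PP(\sup|M|<L)>1-\e$, and take $U$ from Step 1. Put
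$$v_1(t)=v(t)+(\|v\|_\infty+L+2U)\,{\rm sgn}(\sin Nt)\,{\bf 1}_{\{|X(t)|<\eta\}},$$
and let $u_1,X_1,M_1$ correspond to $v_1$. As $\eta\to0$, we have $v_1\to v$ in $L^2_\FF$ uniformly in $N$. Fix $\eta$ so that $\E\|u_1-u\|^2<\e$ and $\PP(\sup|M_1|<L)>1-\e$ for all $N$. By \eqref{hat} and the Riemann--Lebesgue lemma, $\sup|X_1-X|\to0$ a.s. as $N\to\infty$. Fix $N$ with $\PP(\sup|X_1-X|<\eta/4)>1-\e$. Note that
\begin{equation}\label{large}
|bu_1|\ge3U/2\quad\text{wherever }|X|<\eta\text{ and }|M_1|<L+U/2.
\end{equation}

Take simple controls converging to $u_1$, with mesh tending to zero. On every cell where $|X(t_i)|<\eta/2$, $|M_1(t_i)|<L$ and the simple control has modulus below $U/|b|$, replace its value by $U/b$. By \eqref{large} and continuity of $X$ and $M_1$, the $dt\times d\PP$ measure of these cells tends to zero. So the modified simple controls $u_2$ still converge to $u_1$.

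For a fine mesh, with probability above $1-2\e$, we have $\sup|M_1|<L$, $\sup|M_2|<L$ and $\sup|X_2-X|<\eta/4$, and $X$ oscillates by less than $\eta/4$ on each cell. On this event $u_2$ satisfies \eqref{good}. Step 1 and Lemma \ref{reveal} show that sampled outcomes are dense in $L^2_\FF$. This proves (iii).

\medskip
Step 3: The optimal control needs the memory. For $s>t$ we have
$$\int_0^tG(s-\tau)Z(\tau)dW(\tau)=Y(t)+(s-t)\mu(t).$$
So the coefficient of $\mu(t)$ in $p(t)$ is the continuous function $\beta(t)=\int_t^T\Pi_t(s)(s-t)ds$.

For the problem on $(t,T)$ with free term $\psi$, one has $\E\|X-\psi\|^2=o(1)(\|\psi\|^2+\E\|u\|^2)$ as $t\uparrow T$. Since $R\ge\lambda$, it follows that $\cP^t-Q\to0$ in operator norm on $L^2(t,T)$. Hence
$$\beta(t)=b\int_t^TQ(s)(s-t)ds+o\big((T-t)^2\big).$$
By (A2), $\beta\ne0$ on a compact interval $\TT\subset(0,T)$ of positive length. Solving \eqref{law} for $\mu(t)$ and using \eqref{Y}, we get $\mu^*=\cL Z^*+\ell$ on $\TT$, with a causal operator $\cL$ and a deterministic $\ell$. Consequently,
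\begin{equation}\label{need}
(Z_j,\mu_j)\to(Z^*,\mu^*)\text{ in }L^2\quad\Longrightarrow\quad\E\int_\TT|\mu_j-\cL Z_j-\ell|^2dt\to0.
\end{equation}

We also record a fact about the dependence on $\f$. Along the optimal pair, the random variables
$$X(t)-\f(t),\qquad M(t)-\f'(t)-A(0)\f(t),\qquad p(t)$$
are bounded in $L^2(\Omega)$ by a constant times $\|\f\|_{L^2}$. A $C^1$ function with prescribed value and derivative at $t$ can have arbitrarily small $L^2$ norm. We call such a function a \emph{bump}. Adding a bump to $\f$ changes $(X,M,p)(t)$ by any prescribed vector $(a_1,a_2,0)$, up to an arbitrarily small error in $L^2(\Omega)$.

\medskip
Step 4: Proof of (ii). By Step 3 of the proof of Theorem \ref{single}, density of $C^1$ and a bump, some $\f\in C^1$ has $\E p^*\ne0$ and $\E X^*\ne0$ on a subinterval of $\TT$. There $X^*$ has nonzero quadratic variation, so $X^*(t)$ is not deterministic for some interior point $t$.

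Then $X^*(t)$ and $X^*(t)+1$ cannot both be multiples of $p^*(t)$. After adding a bump if necessary, $X^*(t)$ and $p^*(t)$ are linearly independent in $L^2(\Omega)$. Their Gram determinant is a continuous polynomial in $\f\in C^1$, so it is nonzero on a dense open set. Fix $\f$ in this set. By continuity, independence holds at all times in an open interval $\TT_0\subset\TT$.

Suppose that $\Vl(\f)=V(\f)$. By \eqref{convex}, there are outcomes $u_j$ of linear strategies with $u_j\to u^*$. By \eqref{repr} and Lemma \ref{dual}, for a.e. $t$ the variable $(\cL Z_j)(t)$ lies in the closed span of the constants and the variables $\int_0^t\psi Y_j\,ds$. Since $dY_j=cX_j\,dW+\mu_j\,ds$, the stochastic Fubini theorem gives
$$\mu_j(t)-\int_0^t\psi Y_j\,ds=\int_0^t\big(qu_jy-cX_jy'\big)dW,\qquad y'(s)=\int_s^t\psi\,d\tau,\quad y(t)=1.$$
By \eqref{need}, we can pass to a subsequence and find $t\in\TT_0$ and deterministic $y_j\in H^1(0,t)$, with $y_j(t)=1$, such that
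$$\epsilon_j(s)=\big\|qu_j(s)y_j(s)-cX_j(s)y_j'(s)\big\|_{L^2(\Omega)}\longrightarrow0\quad\text{in }L^2(0,t).$$
On an interval $[t',t]\subset\TT_0$, the moments $\E X_j(s)^2$ are bounded away from zero for large $j$. There,
$$|y_j'(s)|\le{\rm const}\cdot\big(|y_j(s)|\,\|u_j(s)\|_{L^2(\Omega)}+\epsilon_j(s)\big).$$
By Gronwall's inequality, $y_j$ is bounded in $H^1(t',t)$. A weak limit $y$ satisfies $y(t)=1$ and $qu^*y=cX^*y'$. For a.e. $s<t$ close to $t$, the variable $u^*(s)$ is therefore a deterministic multiple of $X^*(s)$. By \eqref{law}, so is $p^*(s)$. This contradicts independence and proves (ii).

\medskip
Step 5: The optimal state can cross zero against $M$. Fix an interior point $t_1$ of $\TT$. For $t>t_1$, consider the event
$$O_t=\Big\{X(t_1)<0<X(t),\ \ \max_{[t_1,t]}M<0\Big\}.$$
Take a $C^1$ free term with $\E p^*(t_1)\ne0$, and two bumps with $(a_1,a_2)=(1,0)$ and $(0,1)$. On their span, choose versions of the continuous processes $X^*,M^*,p^*$ that are linear in $\f$.

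As the bumps shrink, the determinant of $\f\mapsto(X^*,M^*,p^*)(t_1)$ converges in probability to the value $p^*(t_1)$ for the first free term. So we can fix bumps for which this map is invertible with positive probability.

For each such $\omega$, there is a $\f$ in the span with
$$X^*(t_1)=0,\qquad M^*(t_1)=-1,\qquad -bp^*(t_1)=3\|\cR\|_\infty.$$
By \eqref{law} and continuity, $bu^*\ge2$ a.e. and $-3/2<M^*<-1/2$ on $[t_1,t_2]$, for some rational $t_2>t_1$ in the interior of $\TT$. Then $X^*(t_2)>0$ by \eqref{hat}. By invertibility, a nearby $\f$ with rational coordinates has $X^*(t_1)<0$, and satisfies $\omega\in O_{t_2}$.

There are only countably many such pairs $(\f,t_2)$. So one of them has $\PP(O_{t_2})>0$ along its optimal pair. This property is open in $\f\in C^1$ and in $t_2$. Hence, on a nonempty open set of free terms, the optimal pair satisfies
\begin{equation}\label{positive}
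\int_{\TT\cap(t_1,T)}\PP(O_t)\,dt>0.
\end{equation}

Step 6: A lower bound on the conditional variance of the memory. Let $\kappa\ge1/2$. Let $W_1$ be a Brownian motion independent of $W$, and let $\e>0$. In \eqref{memory}, replace the memory by
\begin{equation}\label{pert}
\mu(t)=q\int_0^tu\,dW+\e W_1(t),
\end{equation}
and close the loop with any sampled strategy. Formula \eqref{hat} remains valid. Fix $t>t_1$ and let $\cG=\sigma(X(s):s\le t)$. We prove that
\begin{equation}\label{CR}
{\rm Var}\big(\mu(t)\mid\cG\big)\ \ge\ \Psi_t:=2\kappa c^2\,\widehat X(t)^{2\kappa}\,\frac{\min_{[t_1,t]}\cE|M|}{\big(\max_{[t_1,t]}|\widehat X|\big)^{2\kappa-1}}\quad\text{a.s. on }O_t.
\end{equation}
We set $\Psi_t=0$ outside $O_t$. The formula for $\Psi_t$ involves neither $\e$ nor the strategy. The method is a Cram\'er--Rao bound obtained from Girsanov's theorem, in the spirit of \cite{BZ}, with a shift of the noise that leaves the state unchanged.

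Take rationals $0<a<a'<t$ and an integer $l\ge1$. Let $\chi$ be $0$ before $a$, $1$ after $a'$, and affine in between. Put $\sigma=t\wedge\inf\{s\ge a:X(s)\le1/l\}$. On $(a,\sigma]$ define
$$w(s)=\chi(s)\exp\Big(\kappa\int_a^s\frac{bu}X\,d\tau\Big),\qquad f=-\frac w{cX},\qquad f_1(s)=\frac{\chi'(s)}\e\exp\Big(\kappa\int_a^s\frac{bu}X\,d\tau\Big),$$
and let these processes vanish elsewhere. They are bounded nonanticipative functionals of $X$. On $[0,\sigma]$ they satisfy
\begin{equation}\label{invisible}
w'=quf+\e f_1,\qquad cXf+w=0.
\end{equation}
Put
$$N=\int_0^tf\,dW+\int_0^tf_1\,dW_1,\qquad S=\int_0^t(f^2+f_1^2)ds.$$
For $\vartheta\in\R$, the processes $W+\vartheta\int_0^\cdot f\,ds$ and $W_1+\vartheta\int_0^\cdot f_1\,ds$ are independent Brownian motions under the measure with density $\exp(-\vartheta N-\vartheta^2S/2)$. Let $(\widetilde X,\tilde\mu)$ be the closed-loop solution that they drive. By \eqref{invisible} and pathwise uniqueness,
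$$\widetilde X=X\quad\text{and}\quad\tilde\mu=\mu+\vartheta w\quad\text{on }[0,\sigma].$$
In particular, the event $E=\{\min_{[a,t]}X>1/l\}$ coincides with the same event for $\widetilde X$.

The law of $(\widetilde X,\tilde\mu)$ under the new measure is the law of $(X,\mu)$ under $\PP$. So for every bounded $\cG$-measurable $\zeta$ that vanishes outside $E$,
$$\E\big[\zeta e^{-\vartheta N-\vartheta^2S/2}\big]=\E\zeta,\qquad \E\big[\zeta\,(\mu(t)+\vartheta w(t))\,e^{-\vartheta N-\vartheta^2S/2}\big]=\E[\zeta\mu(t)].$$
Differentiating at $\vartheta=0$, we find on $E$ that
$$\E[N\mid\cG]=0,\qquad \E[N^2\mid\cG]=S,\qquad \E[N\mu(t)\mid\cG]=w(t).$$
By the Cauchy--Schwarz inequality, ${\rm Var}(\mu(t)\mid\cG)\ge w(t)^2/S$ on $E$. Outside one null set, this holds for all $a,a',l$.

Now fix a path in $O_t$, and let $\tau\in(t_1,t)$ be the last zero of $X$ before $t$. For $\tau<s\le t$, formula \eqref{hat} and $M<0$ give
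$$y(s):=\exp\Big(-\kappa\int_s^t\frac{bu}X\Big)=\Big(\frac{\widehat X(s)}{\widehat X(t)}\Big)^\kappa e^{-\kappa\Lambda(s)},\qquad \Lambda(s)=\int_s^t\frac{|M|}X.$$
For rationals $\tau<a<a'<t$ and large $l$, the path lies in $E$. Therefore
\begin{equation}\label{inv}
\frac1{{\rm Var}(\mu(t)\mid\cG)}\le\int_\tau^t\frac{y^2}{c^2X^2}\,ds+\frac{\max_{[a,a']}y^2}{\e^2(a'-a)}.
\end{equation}
The control is bounded, so $\widehat X(s)=O(s-\tau)$ as $s\downarrow\tau$. Hence $\Lambda(s)\to\infty$, and $y(s)^2=o(s-\tau)$ because $2\kappa\ge1$. Let $a,a'\downarrow\tau$ with $a'-a\ge(a'-\tau)/2$. Then the last term of \eqref{inv} tends to zero. For the first term, observe that
$$\frac{y^2}{X^2}=\widehat X(t)^{-2\kappa}\,\frac{\widehat X^{2\kappa-1}}{\cE|M|}\cdot\frac{|M|}Xe^{-2\kappa\Lambda},\qquad \int_\tau^t\frac{|M|}Xe^{-2\kappa\Lambda}ds=\frac1{2\kappa}.$$
Since $2\kappa-1\ge0$, this proves \eqref{CR}.

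\medskip
Step 7: Proof of (iv). Let $\kappa\ge1/2$, let $\f$ satisfy \eqref{positive}, and suppose that $\Vs(\f)=V(\f)$. By \eqref{convex}, $u^*$ is a limit of sampled outcomes.

We may assume that the maps $\Phi_i$ of these strategies are continuous. To see this, replace the maps one at a time, from the last to the first, by bounded continuous maps that are close in $L^2$ for the law of $X|_{(0,t_i)}$. At each stage the earlier state is unchanged and the later maps are already continuous. So the change in the outcome can be made as small as we wish.

For a strategy with continuous maps, the closed-loop solution with the memory \eqref{pert} converges to the unperturbed one as $\e\to0$, by induction over the cells. A diagonal choice gives perturbed closed loops, with $0<\e_j\to0$, such that
$$u_j\to u^*\ \text{ in }L^2,\qquad (X_j,M_j,\mu_j)\to(X^*,M^*,\mu^*)\ \text{ in }L^2(\Omega;C[0,T])^3.$$
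Along a subsequence, the second convergence is also a.s. uniform. For a.e. $t$, the variable $(\cL Z_j+\ell)(t)$ is a function of $X_j|_{[0,t]}$. Hence \eqref{CR} and \eqref{need} give
$$\E\int_{\TT\cap(t_1,T)}\Psi_t(X_j,M_j)\,dt\le\E\int_\TT|\mu_j-\cL Z_j-\ell|^2dt\longrightarrow0.$$
For fixed $\cE$, the functional $\Psi_t$ is nonnegative and lower semicontinuous under uniform convergence, and it is positive on $O_t$. By Fatou's lemma, the optimal pair has $\PP(O_t)=0$ for a.e. $t\in\TT\cap(t_1,T)$. This contradicts \eqref{positive}, and (iv) follows.
\end{proof}

\end{document}
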